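# Risk Minimization in Non-interactive Local Differential Privacy: The High Dimensional Case over Arbitrary Constraint Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the constraint set $\mathcal C$ controls the sample complexity of risk minimization in the non-interactive local model, a question raised by Wang, Gaboardi and Xu. For convex Lipschitz losses and *every* convex $\mathcal C$, the number of players needed for error $\alpha$ is polynomially equivalent to the covering number of $\mathcal C$ at scale $\Theta(\alpha)$. The constants do not depend on the dimension $p$. For generalized linear losses on sets of Gaussian width $w$, we give an efficient one-bit protocol whose sample complexity is exponential in $\min\{(w/\alpha)^{2/3},1/\alpha\}$, and we show that this exponent is optimal. We also find the exponent for each set invariant under sign changes of the coordinates, up to logarithmic terms. Finally, for losses on the simplex with $2h$ bounded derivatives, the sample complexity is $p^{\Theta(\alpha^{-1/h})}$.

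## 1 Introduction

In the local model of differential privacy, each player randomizes her record before the server sees it. The simplest protocols are non-interactive: all players report once, at the same time. Optimization is difficult in this model because the players must report before the server knows where the minimizer is. A small constraint set limits where it can be, and we ask how much this helps.

**Problem setting.** Let $\mathcal C$ be a compact convex subset of the Euclidean unit ball of $\mathbb R^p$, and let $\ell(\theta,x)$ be a public loss. Each of $n$ players holds an independent record from an unknown distribution $\mathcal P$. The risk and the excess risk are
$$L_{\mathcal P}(\theta)=\mathbb E_{x\sim\mathcal P}\,\ell(\theta,x),\qquad \mathrm{Err}_{\mathcal P}(\theta)=L_{\mathcal P}(\theta)-\min_{\mathcal C}L_{\mathcal P}.$$
The *sample complexity* of a class of losses is the least $n$ such that every loss in the class has a non-interactive $\epsilon$-LDP protocol whose output $\theta_{\rm priv}\in\mathcal C$ satisfies $\mathbb E\,\mathrm{Err}_{\mathcal P}(\theta_{\rm priv})\le\alpha$ for all $\mathcal P$.

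**Motivation.** The protocol of Smith, Thakurta and Upadhyay [16] for convex Lipschitz losses needs about $\alpha^{-(p+1)}$ players. Wang, Gaboardi and Xu [18] asked what is possible when $n\ll p$, and proposed the Gaussian width of $\mathcal C$ as a substitute for $p$. Their main examples were the $\ell_1$ ball and the simplex. For generalized linear losses they bounded the error by a quantity of the form $(\cdot/\sqrt n)^{1/(1+m)}$. However, their projection dimension $m$ grows about linearly with $n$, so this bound does not tend to zero. They also left open whether the factor $c^p$ in their bounds for smooth losses can be removed.

This leads to three questions. (i) Which parameter of $\mathcal C$ determines the sample complexity? (ii) What is the best bound in terms of Gaussian width, and can it be attained efficiently? (iii) What does smoothness give in high dimension?

**Our Contributions**

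1. For convex Lipschitz losses, the parameter is the covering number, for every $\mathcal C$ (Theorem 1). Estimating the risk at all points of a net is therefore optimal up to a polynomial and a constant factor in the error, although it makes no use of convexity. The proof rests on a dimension-free theorem about convex functions on arbitrary convex domains (Theorem 2).

2. For generalized linear losses on sets of width at most $w$, the optimal worst-case error is
$$\Theta\Big(\min\Big\{\frac{w}{\ln^{3/2}(n\epsilon^2)},\ \frac1{\ln(n\epsilon^2)}\Big\}\Big)$$
whenever $w\ge1$ and $n\epsilon^2\ge Cw^4$ (Theorem 5). Each player sends one bit, and the server runs in polynomial time given a projection oracle.

3. For generalized linear losses on any unconditional set, the exponent is governed by the error of best $k$-term approximation (Theorem 6). On the $\ell_1$ ball, $O_{\alpha,\epsilon}(\ln p)$ players suffice.

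4. For smooth losses on the simplex, Bernstein polynomials remove the factor $c^p$, and the resulting exponent is optimal up to a constant (Theorem 7).

| Loss | Constraint set | $\epsilon^2\times$ sample complexity |
|---|---|---|
| Convex Lipschitz | Any $\mathcal C$ | $N(\mathcal C,\Theta(\alpha))^{\Theta(1)}$ |
| Convex Lipschitz | Worst set of width $w$ | $\exp(\Theta(w^2/\alpha^2))$ |
| Convex Lipschitz | $\ell_1$ ball, simplex | $p^{\Theta(\alpha^{-2})}$ |
| Generalized linear | Worst set of width $w\in[1,\alpha^{-1/2}]$ | $\exp(\Theta((w/\alpha)^{2/3}))$ |
| Generalized linear | $\ell_1$ ball, simplex | $\exp(\tilde\Theta(\alpha^{-2/3}))$, up to a factor $\ln p$ |
| $(2h,1)$-smooth | Simplex | $p^{\Theta_h(\alpha^{-1/h})}$ |

*Table 1: Our results for small $\alpha$ and large $p$. Here $N$ is the covering number.*

The proofs are in the Appendix.

## 2 Related Works

Kasiviswanathan et al. [14] separated interactive from non-interactive local protocols using a key that the server learns too late. Our lower bounds use the same principle. The lower bound in [16] covers only algorithms that query the loss near chosen points. Dagan and Feldman [10] proved a lower bound of $\exp(c\min\{p^{0.16},\alpha^{-0.19}\})$ for all protocols, for a convex margin loss on the Euclidean ball. Edmonds, Nikolov and Ullman [13] characterized non-interactive query release by a factorization norm. These works do not describe the dependence on the constraint set.

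Zheng, Mou and Wang [20] and Wang, Gaboardi, Smith and Xu [19] treat generalized linear losses by running an inexact gradient method on the server, as we do. For Lipschitz margin losses, the bound in [19] is $p\,(C/\alpha^3)^{O(\alpha^{-3})}\epsilon^{-O(\alpha^{-3})}$. Gaussian deconvolution is classical [17], and Dufraiche et al. [12] use it to correct for privacy noise added to the data. We use it to correct for public noise added to the parameter.

Bronshtein [5] determined the entropy of convex functions in fixed dimension. In Theorem 2, the idea of combining packings at rapidly growing scales comes from work on entropy duality [2, 3]. The convex separation studied there compares each point only with its predecessors, whereas we need a comparison with all other points. Bernstein polynomials were used for privacy in [1, 18]. Their extrapolation goes back to Butzer [7], and expansions like the one behind Lemma 6 appear in [9].

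## 3 Preliminaries

**Differential privacy in the local model.**

**Definition 1.** A randomizer $Q$ is $\epsilon$-LDP if $\Pr[Q(x)\in E]\le e^\epsilon\Pr[Q(x')\in E]$ for all records $x,x'$ and events $E$. In a *non-interactive $\epsilon$-LDP protocol*, public randomness selects one such randomizer for each player. The server computes its output from the $n$ messages and the public randomness.

All protocols below are of this kind, with $0<\epsilon\le1$. Our upper bounds use randomized response.

**Lemma 1.** A player holding $v\in[-V,V]$ can send one $\epsilon$-LDP bit that gives an unbiased estimate $\hat v$ with $|\hat v|=V/\tanh(\epsilon/2)\le3V/\epsilon$.

Our lower bounds use a standard information inequality [11, 13]. We write $\mathcal P\phi$ for the expectation of $\phi$ under $\mathcal P$.

**Lemma 2.** Let $\mathcal P_a^+,\mathcal P_a^-$ be distributions indexed by $a$ in a finite set $A$. Suppose that:

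1. for each $a$, every $\theta\in\mathcal C$ has excess risk at least $\Delta$ under one of $\mathcal P_a^+,\mathcal P_a^-$;
2. $\frac1{|A|}\sum_a(\mathcal P_a^+\phi-\mathcal P_a^-\phi)^2\le\delta$ for every measurable $\phi$ with $|\phi|\le1$.

Then every protocol with $n\epsilon^2\le1/(22\delta)$ has expected excess risk at least $\Delta/4$ on one of these distributions.

**Definition 2.** In the *lookup family* on $A$, a record from $\mathcal P_a^b$ equals $a$ with probability $1/2$. Otherwise it is a uniformly random table $\nu\in\{\pm1\}^A$, conditioned on $\nu_a=b$.

**Lemma 3.** The lookup family satisfies condition 2 with $\delta=1/|A|$.

**Our settings.** The norm $\|\cdot\|$ is Euclidean, $B$ is its unit ball, and $\Pi_X$ is the projection onto a closed convex set $X$. The covering number $N(X,r)$ is the least number of closed balls of radius $r$ that cover $X$. The Gaussian width is $\mathcal G_{\mathcal C}=\mathbb E\sup_{\theta\in\mathcal C}\langle g,\theta\rangle$, where $g$ is standard Gaussian. We assume $0<\alpha\le1$. The letters $c,C$ denote positive universal constants, and $c_h,C_h$ depend only on $h$. Their values may change from line to line.

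## 4 General Convex Loss Functions

Let $n_{\rm cvx}(\mathcal C,\alpha)$ be the sample complexity of losses that are convex and 1-Lipschitz in $\theta$.

**Theorem 1.** Let $C_0=2^{31}$. For every $p$, $\mathcal C$ and $\alpha$ with $N(\mathcal C,C_0\alpha)\ge2$,
$$\tfrac1{22}\,N(\mathcal C,C_0\alpha)^{1/50}\ \le\ \epsilon^2\,n_{\rm cvx}(\mathcal C,\alpha)\ \le\ C\,N(\mathcal C,\alpha/2)^4 .$$

The upper bound is the net protocol of [16], and the new part is the lower bound. To prove it, we store a table of independent bits in a single convex Lipschitz function, with one bit at each of many points.

**Definition 3.** A finite set $A$ is *$\gamma$-exposed* if there are 1-Lipschitz affine functions $(\lambda_a)_{a\in A}$ such that $\lambda_a(a)\ge\lambda_{a'}(a)+\gamma$ for all $a\ne a'$.

**Theorem 2.** For every $\gamma>0$, every compact convex set $\mathcal C\subset\mathbb R^p$ contains a $\gamma$-exposed set of size at least $N(\mathcal C,2^{20}\gamma)^{1/50}$.

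One range of scales is easy to handle. An $r$-separated set in a ball of radius $R$ is exposed with margin $r^2/(2R)$ by the tangent planes of a quadratic. However, the covering number may come from many ranges, and the slopes used at a fine scale can destroy the margins at a coarse scale. We therefore replace the quadratic by the squared distance to a shrunken copy of $\mathcal C-\mathcal C$. Its gradients have small inner products with all chords of $\mathcal C$, which lets us combine the scales.

**Corollary 1.** Let $\alpha\le c$.

1. For $w\ge1$, the largest value of $\epsilon^2n_{\rm cvx}(\mathcal C,\alpha)$ over all $p$ and all $\mathcal C$ with $\mathcal G_{\mathcal C}\le w$ is $\exp(\Theta(w^2/\alpha^2))$.
2. For the $\ell_1$ ball and the simplex with $p\ge\alpha^{-4}$, we have $\epsilon^2n_{\rm cvx}=p^{\Theta(1/\alpha^2)}$.

So on the $\ell_1$ ball, the regime $n\ll p$ requires more than convexity.

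## 5 Generalized Linear Loss Functions

A record is now a pair $(x,z)$ with $\|x\|\le1$. The loss is $f(\langle x,\theta\rangle,z)$, where $f(\cdot,z)$ is convex and 1-Lipschitz on $\mathbb R$. Let $f'$ be its right derivative, and let $n_{\rm glm}(\mathcal C,\alpha)$ be the sample complexity of this class.

### 5.1 An Efficient One-Bit Algorithm

We describe $\theta$ by a point from a short list and a small remainder.

**Definition 4.** An *$(N,\rho,\alpha)$-sketch* of $\mathcal C$, with $\rho>0$, is a jointly random choice of:

- a list $a_1,\dots,a_N\in\mathbb R^m$;
- a map $x\mapsto x'\in\mathbb R^m$ with $\|x'\|\le2$;
- a map $\theta\mapsto(j(\theta),r(\theta))\in[N]\times\mathbb R^m$ with $\|r(\theta)\|\le\rho$.

We require $\mathbb E|\langle x',a_{j(\theta)}+r(\theta)\rangle-\langle x,\theta\rangle|\le\alpha$ for each $x\in B$ and $\theta\in\mathcal C$.

Each player is asked about a random list point plus Gaussian noise. Afterwards, the server can move the center of this Gaussian by reweighting. The noise is much larger than $\alpha$, so the player cancels its effect in advance. For this we use the probability density
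$$J(t)=\frac3{2\pi}\Big(\frac{\sin t}t\Big)^4 .$$
It has variance $3/4$, and its Fourier transform is nonnegative and supported on $[-4,4]$.

**Lemma 4.** For every $s\ge0$ there is a function $\kappa_s$ with $\|\kappa_s\|_{L_1}\le e^{8s^2/\alpha^2}$ whose convolution with $\mathcal N(0,s^2)$ is the density of $\alpha\zeta$, where $\zeta\sim J$.

**Algorithm 1: Local Gaussian Reweighting Mechanism**

**Input:** an $(N,\rho,\alpha)$-sketch and a batch size $n_0$. Put $\tau=\sqrt{\rho\alpha}$, $V=e^{32\rho/\alpha}$ and $T=\lceil4/\alpha^2\rceil$.

1. **Preprocessing.** Split $n=Tn_0$ players into $T$ batches. For each player, publicly and independently draw a sketch, a uniform $j\in[N]$, and standard Gaussians $g\in\mathbb R^m$ and $u\in\mathbb R^p$.

2. **For each player.** Let $\Psi=f'(\cdot,z)*\kappa_{\tau\|x'\|}$. Use Lemma 1 to send an estimate $\hat v$ of
$$v=\Psi(\langle x',a_j+\tau g\rangle)\,\|x\|\,\mathrm{sign}\langle x,u\rangle .$$

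3. **For the server.** Choose any $\theta_1\in\mathcal C$. For $t=1,\dots,T$, give each player in batch $t$ the weight
$$\omega=N\,\mathbf 1[j=j(\theta_t)]\exp\Big(\frac{\langle g,r(\theta_t)\rangle}\tau-\frac{\|r(\theta_t)\|^2}{2\tau^2}\Big).$$
Let $\hat G_t$ be the batch average of $\sqrt{\pi/2}\,\omega\hat vu$, and set $\theta_{t+1}=\Pi_{\mathcal C}(\theta_t-\alpha\hat G_t)$.

4. **Output** $\theta_{\rm priv}=\frac1T\sum_{t\le T}\theta_t$.

**Theorem 3.** Algorithm 1 is $\epsilon$-LDP. If $w\ge\max\{1,\mathcal G_{\mathcal C}\}$, it has expected excess risk at most $6\alpha$ with
$$n=O\big(w^2Ne^{65\rho/\alpha}\epsilon^{-2}\alpha^{-4}\big).$$

Let $\sigma_k(\mathcal C)$ be the largest distance from a point of $\mathcal C$ to the set of $k$-sparse vectors.

**Lemma 5.** Every $\mathcal C$ has $(N,\rho,\alpha)$-sketches with the following parameters.

1. $N=1$ and $\rho=1$.
2. $N=\lceil16\rho^{-2}e^{22w^2/\rho^2}\ln(2/\alpha)\rceil$, for any $\rho\le1$ and $w\ge\max\{1,\mathcal G_{\mathcal C}\}$. Each list point is generated by $\lceil\log_2(2/\rho)\rceil$ projections onto $\mathcal C$.
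3. $N\le(2/\alpha)^{Ck}$ and $\rho=2\sigma_k(\mathcal C)+\alpha$, for any integer $k\ge1$.

### 5.2 Optimality

The lower bound already holds for least absolute deviation regression. Cubes below may have any center and orientation.

**Theorem 4.** Suppose $\mathcal C$ contains a cube of dimension $d\ge2$ and side length $2\lambda$. For the loss $|\langle x,\theta\rangle-z|$ with $|z|\le1$, every protocol with $n\epsilon^2\le ce^{d/4}$ has expected excess risk at least $c\lambda/\sqrt d$ on some distribution.

Together, Theorems 3 and 4 answer question (ii).

**Theorem 5.** Let $w\ge1$, $\alpha\le c$ and $\Gamma=\min\{(w/\alpha)^{2/3},1/\alpha\}$.

1. If $\mathcal G_{\mathcal C}\le w$, then $\epsilon^2n_{\rm glm}(\mathcal C,\alpha)\le w^2e^{C\Gamma}$. Each player uses $O(p)$ arithmetic operations, evaluates one univariate integral, and sends one bit. The server uses $\mathrm{poly}(n,p)$ operations and projections onto $\mathcal C$.
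2. Some $\mathcal C$ with $\mathcal G_{\mathcal C}\le w$ has $\epsilon^2n_{\rm glm}(\mathcal C,\alpha)\ge e^{c\Gamma}$.

Call $\mathcal C$ *unconditional* if it is invariant under sign changes of the coordinates. Examples include weighted $\ell_q$ balls, boxes and group lasso balls. For these sets the bounds nearly match set by set.

**Theorem 6.** Let $\mathcal C$ be unconditional, and let $k_\alpha=\min\{k\ge1:\sigma_k(\mathcal C)\le k\alpha\}$. If $k_\alpha\ge C$, then
$$e^{ck_\alpha}\ \le\ \epsilon^2n_{\rm glm}(\mathcal C,\alpha)\ \le\ (1+\mathcal G_{\mathcal C})^2\,(2/\alpha)^{Ck_\alpha}.$$
The upper bound holds for every $\mathcal C$ and every value of $k_\alpha$.

**Corollary 2.** For the $\ell_1$ ball and the simplex, with $\alpha\le c$ and $p\ge\alpha^{-2/3}$,
$$e^{c\alpha^{-2/3}}\le\epsilon^2n_{\rm glm}\le(2/\alpha)^{C\alpha^{-2/3}}\ln p .$$

## 6 Smooth Loss Functions on the Simplex

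Let $\mathcal C$ be the probability simplex. As in [18], call a loss *$(2h,1)$-smooth* if its partial derivatives of orders $1,\dots,2h$ are continuous and bounded by $1$ on $[0,1]^p$. We also assume that its values on $\mathcal C$ lie in $[0,1]$. Let $n_h(\alpha)$ be the sample complexity of this class, which includes non-convex losses.

The Bernstein operator on the simplex is
$$B_kf(\theta)=\mathbb E f\Big(\frac1k\sum_{i\le k}e_{I_i}\Big),$$
where the indices $I_i$ are drawn independently from $\theta$. It uses at most $p^k$ values of $f$. Let $\beta_1,\dots,\beta_h$ solve the Vandermonde system $\sum_j\beta_j=1$ and $\sum_j\beta_jj^{-l}=0$ for $1\le l<h$.

**Lemma 6.** If $f$ is $(2h,1)$-smooth and $k\ge h$, then $|f-\sum_{j\le h}\beta_jB_{jk}f|\le C_hk^{-h}$ on the simplex, in every dimension.

**Theorem 7.** If $\alpha\le c_h$ and $p\ge\alpha^{-2/h}$, then
$$p^{c_h\alpha^{-1/h}}\le\epsilon^2n_h(\alpha)\le p^{C_h\alpha^{-1/h}} .$$
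In the upper bound, each player evaluates her loss once and sends one bit. The lower bound holds even for convex losses.

## 7 Conclusion and Discussion

For convex Lipschitz losses, the covering number determines the non-interactive sample complexity on every constraint set. On the worst set of a given Gaussian width, the error decays like $(\ln n)^{-1/2}$. Linear structure improves this to $(\ln n)^{-3/2}$ and no further.

Our bounds concern the population risk. They match up to constants in the exponent, apart from the factor $w^2$ in Theorem 5 and the logarithmic terms in the exponent of Theorem 6. For generalized linear losses, we have a set-by-set description only for unconditional sets. Extending it to all convex sets remains open, as does extending Theorem 1 to arbitrary norms.

## A Details in Section 3

**Proof of Lemma 1.** Send a random sign with mean $(v/V)\tanh(\epsilon/2)$, and let the server rescale it. Likelihood ratios are at most $\frac{1+\tanh(\epsilon/2)}{1-\tanh(\epsilon/2)}=e^\epsilon$. Also $\tanh(\epsilon/2)\ge\epsilon/3$ for $\epsilon\le1$. ∎

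**Proof of Lemma 2.** Fix the public randomness and a player with randomizer $Q$. Fix a record $x_0$, and let $q(y|x)\in[e^{-\epsilon},e^\epsilon]$ be the density of $Q(x)$ with respect to the law of $Q(x_0)$. Under $\mathcal P_a^\pm$, the message has density $\mathcal P_a^\pm q(y|\cdot)\ge1/e$.

For each $y$, the function $(q(y|\cdot)-1)/(2\epsilon)$ is bounded by $1$. By condition 2, the $\chi^2$-divergence between the two message laws, averaged over $a$, is at most $4e\epsilon^2\delta\le11\epsilon^2\delta$. The same bound holds for the KL divergence, which adds over players. By the inequalities of Pinsker and Jensen, the average total variation distance between the transcripts is at most $\sqrt{11n\epsilon^2\delta/2}\le1/2$.

Thus, for uniform $a$ and $b$, any test that sees $a$ and the transcript misidentifies $b$ with probability at least $1/4$. Use the test that answers $+$ exactly when $\mathrm{Err}_{\mathcal P_a^+}(\theta_{\rm priv})<\Delta$. By condition 1, the true excess risk is at least $\Delta$ whenever this test errs. ∎

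**Proof of Lemma 3.** We have $\mathcal P_a^+\phi-\mathcal P_a^-\phi=\mathbb E[\phi(\nu)\nu_a]$ for uniform $\nu$. By Bessel's inequality, the squares of these numbers sum to at most $1$. ∎

## B Details in Section 4

### B.1 Proof of Theorem 2

By scaling, assume $\gamma=1$. Call a set *$r$-separated* if its pairwise distances exceed $r$, and let $M(X,r)$ be the largest size of such a subset of $X$. Then $N(X,r)\le M(X,r)\le N(X,r/2)$. Put $K=\mathcal C-\mathcal C$ and
$$H(s)=\ln M(\mathcal C,2^s),\qquad H_K(s)=\ln M(K,2^s).$$
Both functions are nonincreasing and vanish for large $s$. Since $M(K,2^{22})\le N(K,2^{21})\le N(\mathcal C,2^{20})^2$, we have
$$H_K(22)\le2H(20).\tag{1}$$

**Step 1: the scales.** For $i\ge0$, let
$$s_i=20(5/4)^i,\qquad r_i=2^{s_i},\qquad R_i=r_{i+1}=r_i^{5/4}.$$
The numbers $h_i=H(s_i)-H(s_{i+1})$ sum to $H(20)$, and only finitely many are nonzero. So there is a finite set $I$ of indices, all congruent modulo $30$, with $\sum_{i\in I}h_i\ge H(20)/30$.

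For $i\in I$, cover $\mathcal C$ by $M(\mathcal C,R_i)$ balls of radius $R_i$. One of them, with center $o_i$, contains at least $e^{h_i}$ points of a largest $r_i$-separated subset of $\mathcal C$. Subtracting $o_i$ from these points gives a set $Z_i^0\subseteq R_iB$.

**Step 2: shrinking $K$.** Fix $i\in I$, and write $s,r,R$ for $s_i,r_i,R_i$. For $t\ge1$, put
$$m_t=M\big((K/t)\cap RB,\ r/4\big)=M(K\cap tRB,\ tr/4).$$
Take a $4tR$-separated set $Y\subseteq K$ and a $tr/4$-separated set $Y'\subseteq K\cap tRB$. The points $(y+y')/2$ lie in $K$, and different pairs give points more than $tr/8$ apart. For $t=r^j$, this shows that
$$\ln m_t\le H_K\big((j+1)s-3\big)-H_K\big((j+\tfrac54)s+2\big).$$
We have $s\ge20$ and $s_{i+30}>807s$. Hence the intervals $[(j+1)s-3,(j+\frac54)s+2]$, for $j=1,\dots,200$, are disjoint and lie in $[s_i+2,s_{i+30}+2]$. One of these $200$ choices $t_i=r^j$ therefore satisfies
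$$\ln m_{t_i}\le\frac{H_K(s_i+2)-H_K(s_{i+30}+2)}{200}.\tag{2}$$
Since $200+5/4<807/4$, it also satisfies
$$t_iR_i\le r_{i+30}^{1/4}.\tag{3}$$

**Step 3: one scale.** Let $\Pi$ be the projection onto $K/t_i$. For $z\in Z_i^0$, define
$$u_i(z)=\frac{z-\Pi z}R,\qquad \phi_i(z)=\frac R2\|u_i(z)\|^2 .$$
The projection satisfies
$$\langle u_i(z),y-\Pi z\rangle\le0\quad\text{for all }y\in K/t_i.\tag{4}$$
Taking $y=0$ gives $\|z-\Pi z\|^2+\|\Pi z\|^2\le\|z\|^2$. So $\|u_i(z)\|\le1$ and $\|\Pi z\|\le R$. Since $K$ is symmetric, (4) then gives
$$|\langle u_i(z),v\rangle|\le t_iR_i\quad\text{for all }v\in K.\tag{5}$$

The points $\Pi z$ lie in $(K/t_i)\cap RB$, which is covered by $m_{t_i}$ balls of radius $r/4$. Let $Z_i\subseteq Z_i^0$ be a largest subset whose projections lie in one of these balls. Then $|Z_i|\ge e^{h_i}/m_{t_i}$. For distinct $z,z'\in Z_i$ we have $R\|u_i(z)-u_i(z')\|\ge r-r/2$. Expanding the square and using (4) at $z'$,
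$$\begin{aligned}D_i(z,z')&:=\phi_i(z)-\phi_i(z')-\langle u_i(z'),z-z'\rangle\\&=\frac R2\|u_i(z)-u_i(z')\|^2-\langle u_i(z'),\Pi z-\Pi z'\rangle\ \ge\ \frac{r^2}{8R}=\frac{r_i^{3/4}}8 .\end{aligned}\tag{6}$$

**Step 4: combining the scales.** Let $\eta_i=r_i^{-1/8}$. Since $s_i\ge20+5i$, we have $\sum_i\eta_i<1$. Fix $o\in\mathcal C$. All sums below range over $I$. For a tuple $\mathbf z\in\prod_{i\in I}Z_i$, write $u_i=u_i(z_i)$ and define
$$a_{\mathbf z}=\Big(1-\sum_i\eta_i\Big)o+\sum_i\eta_i(o_i+z_i)\ \in\mathcal C,$$
$$\lambda_{\mathbf z}(\theta)=\sum_i\eta_i^2\phi_i(z_i)+\sum_{l<i}\eta_i\eta_l\langle u_i,z_l\rangle+\Big\langle\sum_i\eta_iu_i,\ \theta-a_{\mathbf z}\Big\rangle .$$
Each $\lambda_{\mathbf z}$ is affine and 1-Lipschitz. For a second tuple $\mathbf z'$, with $u_i'=u_i(z_i')$, expansion gives
$$\lambda_{\mathbf z}(a_{\mathbf z})-\lambda_{\mathbf z'}(a_{\mathbf z})=\sum_i\Big[\eta_i^2D_i(z_i,z_i')+\sum_{l<i}\eta_i\eta_l\big(\langle u_i-u_i',z_l\rangle-\langle u_l',z_i-z_i'\rangle\big)\Big].$$
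If $z_i=z_i'$, the $i$th bracket is zero. Otherwise, note that $z_i-z_i'\in K$ and that $l\le i-30$ in the inner sum. By (5) and (3), each expression in parentheses has absolute value at most $2R_l+t_lR_l\le3r_i^{1/4}$. By (6), the bracket is at least
$$r_i^{1/2}/8-3r_i^{1/4}\ge1,$$
because $r_i^{1/4}\ge32$.

Thus $\lambda_{\mathbf z}(a_{\mathbf z})\ge\lambda_{\mathbf z'}(a_{\mathbf z})+1$ whenever $\mathbf z\ne\mathbf z'$. Applying this in both orders shows that the points $a_{\mathbf z}$ are distinct. They form a 1-exposed set $A$. The intervals $[s_i+2,s_{i+30}+2)$ for $i\in I$ are disjoint, so (2) and (1) give
$$\ln|A|\ge\frac{H(20)}{30}-\frac{H_K(22)}{200}\ge\frac{H(20)}{50}\ge\frac{\ln N(\mathcal C,2^{20})}{50}.\qquad∎$$

### B.2 Proof of Theorem 1

**Lower bound.** Let $\gamma=2^{11}\alpha$, and take the set $A$ from Theorem 2. Then $|A|\ge2$.

For $a\in A$, the function $\lambda_a-\max_{a'\ne a}\lambda_{a'}$ is concave. It is at least $\gamma$ at $a$ and negative at the other points of $A$. So there is a point $\bar a\in\mathcal C$ where it equals $\gamma/2$, and it is at least $\gamma/2$ on the segment $S_a=[a,\bar a]$. Let $a^*\ne a$ attain the maximum at $\bar a$, and put
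$$\mu_a=\frac{\gamma}{4(\lambda_a(a)-\lambda_{a^*}(a))}\le\frac14,\qquad d_a=\mu_a(\lambda_a-\lambda_{a^*}).$$
Then $d_a(a)=\gamma/4$ and $0\le d_a(\bar a)\le\gamma/8$.

Define $\lambda_a^+=\lambda_a$ and $\lambda_a^-=\lambda_a-d_a$. Both are convex combinations of the original affine functions, with weight at least $3/4$ on $\lambda_a$. On $S_a$ we therefore have
$$\lambda_a^\pm\ge\lambda_a-\gamma/4,\qquad \lambda_{a'}^\pm\le\lambda_a-3\gamma/8\quad(a'\ne a).$$
So for every table $\nu$, the convex 1-Lipschitz function $F_\nu=\max_a\lambda_a^{\nu_a}$ equals $\lambda_a^{\nu_a}$ on $S_a$.

Use the lookup family with the convex 1-Lipschitz losses
$$\ell(\theta,\nu)=\tfrac14F_\nu(\theta),\qquad \ell(\theta,a)=\tfrac12\,\mathrm{dist}(\theta,S_a)-\tfrac18(\lambda_a^++\lambda_a^-)(\theta).$$
The risk under $\mathcal P_a^b$ is $\frac14\mathrm{dist}(\cdot,S_a)$ plus a $\frac14$-Lipschitz function. Hence projection onto $S_a$ does not increase it. On $S_a$ it equals $b\,d_a/16$. Comparing with $\bar a$ when $b=+1$ and with $a$ when $b=-1$, we get, for every $\theta\in\mathcal C$,
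$$\mathrm{Err}_{\mathcal P_a^+}(\theta)+\mathrm{Err}_{\mathcal P_a^-}(\theta)\ge\frac{d_a(a)-d_a(\bar a)}{16}\ge\frac\gamma{128}.$$
Lemmas 2 and 3 apply with $\Delta=\gamma/256$. If $n\epsilon^2\le|A|/22$, the expected excess risk is at least $\gamma/1024>\alpha$.

**Upper bound.** Let $N=N(\mathcal C,\alpha/2)$. After projecting the centers of a cover onto $\mathcal C$, we have an $\alpha/2$-net $\theta_1,\dots,\theta_N$ in $\mathcal C$. By convexity, the diameter of $\mathcal C$ is at most $\alpha N$.

Assign $n_0$ players to each $\theta_j$. They report $\ell(\theta_j,x)-\ell(\theta_1,x)$ by Lemma 1, and the server returns the point with the smallest average. By Hoeffding's lemma, the largest estimation error has expectation at most $(3\alpha N/\epsilon)\sqrt{2\ln(2N)/n_0}$. This is at most $\alpha/4$ for $n_0=O(N^2\ln(2N)/\epsilon^2)$, which gives expected excess risk at most $\alpha$. ∎

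### B.3 Proof of Corollary 1

For part 1, Sudakov's inequality [15] states that $\ln N(\mathcal C,r)\le C\mathcal G_{\mathcal C}^2/r^2$. Conversely, the ball of radius $2C_0\alpha$ in dimension $p=\lfloor(w/(2C_0\alpha))^2\rfloor$ has width at most $w$. By volume, it has $N(\mathcal C,C_0\alpha)\ge2^p$.

For part 2, Maurey's sampling argument shows that every point of either set is within $k^{-1/2}$ of an average of $k$ vertices. So $N(\mathcal C,k^{-1/2})\le(2p)^k$. For the other direction, we use the following fact with $k=\lfloor c/\alpha^2\rfloor$.

**Fact.** If $1\le k\le\sqrt p/8$, the simplex contains at least $p^{k/4}$ points at pairwise distance at least $k^{-1/2}$.

To see this, take $k$ disjoint blocks of $q=\lfloor p/k\rfloor\ge4\sqrt p$ coordinates. A word in $[q]^k$ defines a point with mass $1/k$ on one coordinate of each block. Each word agrees in more than $k/2$ places with at most $2^kq^{k/2}$ words. Greedy selection gives at least $(q/4)^{k/2}\ge p^{k/4}$ words that pairwise differ in at least $k/2$ places. Their points have squared distances at least $1/k$. ∎

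## C Details in Section 5

### C.1 Proofs of Lemma 4 and Theorem 3

**Lemma 4.** Let $J_\alpha$ be the density of $\alpha\zeta$. Bernstein's inequality [4] states that an integrable function $F$ with Fourier support in $[-\Omega,\Omega]$ satisfies $\|F'\|_{L_1}\le\Omega\|F\|_{L_1}$. Hence $\|J_\alpha^{(2l)}\|_{L_1}\le(4/\alpha)^{2l}$. The series
$$\kappa_s=\sum_{l\ge0}\frac{(-s^2/2)^l}{l!}J_\alpha^{(2l)}$$
therefore converges in $L_1$, with norm at most $e^{8s^2/\alpha^2}$. Its Fourier transform is $e^{s^2\xi^2/2}\hat J_\alpha(\xi)$, as required. ∎

**Theorem 3.** Since $\tau\|x'\|\le2\tau$, Lemma 4 gives $|v|\le V$. Privacy follows from Lemma 1.

*The mean of $\hat G_t$.* Condition on $\theta_t=\theta$, which is independent of batch $t$. We use three identities.

- Averaging over $u$ gives $\sqrt{\pi/2}\,\|x\|\,\mathbb E[u\,\mathrm{sign}\langle x,u\rangle]=x$.
- Given the sketch, the weight $\omega$ changes the law of $a_j+\tau g$ to $\mathcal N(a_{j(\theta)}+r(\theta),\tau^2I)$.
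- By Lemma 4, $\mathbb E_g\Psi(y+\tau\langle x',g\rangle)=\mathbb E_\zeta f'(y+\alpha\zeta,z)$ for every real $y$.

Together they give
$$G_t:=\mathbb E[\hat G_t\mid\theta_t]=\mathbb E\big[f'(\langle x,\theta\rangle+e,z)\,x\big],\qquad e=\langle x',a_{j(\theta)}+r(\theta)\rangle-\langle x,\theta\rangle+\alpha\zeta .$$
Here $\|G_t\|\le1$ and $\mathbb E|e|\le2\alpha$. A convex 1-Lipschitz function satisfies $f(y)-f(y^*)\le f'(y+e)(y-y^*)+2|e|$. So, for a minimizer $\theta^*$,
$$\mathrm{Err}_{\mathcal P}(\theta_t)\le\langle G_t,\theta_t-\theta^*\rangle+4\alpha.\tag{7}$$

*The fluctuation of $\hat G_t$.* Consider the seminorm $\|y\|_*=\sup_{\theta,\theta'\in\mathcal C}\langle y,\theta-\theta'\rangle$. It satisfies $\mathbb E\|u\|_*\le2w$. Symmetrize the batch sum with independent random signs, at the cost of a factor $2$. Since $|\hat v_i|$ is constant, these signs absorb the signs of the $\hat v_i$. The $u_i$ are independent of the $\omega_i$, and $\mathbb E\omega_i^2\le Ne^{\rho^2/\tau^2}=Ne^{\rho/\alpha}$. Thus
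$$\mathbb E\|\hat G_t-G_t\|_*\le\frac2{n_0}\sqrt{\frac\pi2}\,\frac{3V}\epsilon\cdot2w\,\mathbb E\Big(\sum_i\omega_i^2\Big)^{1/2}\le\frac{16w}\epsilon\sqrt{\frac{Ne^{65\rho/\alpha}}{n_0}} .$$
This is at most $\alpha$ for $n_0=\lceil256w^2Ne^{65\rho/\alpha}/(\epsilon\alpha)^2\rceil$.

*The descent.* The projection inequality gives
$$2\alpha\langle\hat G_t,\theta_{t+1}-\theta^*\rangle\le\|\theta_t-\theta^*\|^2-\|\theta_{t+1}-\theta^*\|^2-\|\theta_t-\theta_{t+1}\|^2 .$$
Also $\langle G_t,\theta_t-\theta_{t+1}\rangle\le\alpha/2+\|\theta_t-\theta_{t+1}\|^2/(2\alpha)$. Combining the two,
$$\langle G_t,\theta_t-\theta^*\rangle\le\frac{\|\theta_t-\theta^*\|^2-\|\theta_{t+1}-\theta^*\|^2}{2\alpha}+\frac\alpha2+\|\hat G_t-G_t\|_* .$$
The average over $t$ has expectation at most $2/(\alpha T)+\alpha/2+\alpha\le2\alpha$. Now (7) and convexity give the bound $6\alpha$. ∎

### C.2 Proof of Lemma 5

**Part 1.** Take $x'=x$, $a_1=0$ and $r(\theta)=\theta$.

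**Part 2.** We use a Gaussian shift, as in the usual proof of the dual Sudakov inequality [15]. Let $L=\lceil\log_2(2/\rho)\rceil$, $\rho_l=2^{L-l}\rho$ and $\tau_l=\rho_l^2/(8w)$. Start at any $y_0\in\mathcal C$. For $0\le l<L$, set
$$y_{l+1}=\Pi_{\mathcal C}(y_l+\tau_lg_l)$$
with independent standard Gaussians $g_l$.

Fix $\theta\in\mathcal C$, so that $\|y_0-\theta\|\le2\le\rho_0$. The projection inequality gives
$$\mathbb E\|\Pi_{\mathcal C}(\theta+\tau_lg)-\theta\|^2\le\tau_l\,\mathbb E\sup_{\theta'\in\mathcal C}\langle g,\theta'-\theta\rangle\le\rho_l^2/8 .$$
So the set $\{y:\|\Pi_{\mathcal C}y-\theta\|\le\rho_l/2\}$ has probability at least $1/2$ under $\mathcal N(\theta,\tau_l^2I)$. Suppose $\|y_l-\theta\|\le\rho_l$. By Cauchy–Schwarz, the same set has probability at least $\frac14e^{-\rho_l^2/\tau_l^2}=\frac14e^{-64w^2/\rho_l^2}$ under $\mathcal N(y_l,\tau_l^2I)$. Multiplying over $l$ gives
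$$\Pr[\|y_L-\theta\|\le\rho]\ge(\rho^2/16)\,e^{-22w^2/\rho^2}.$$

Let the list consist of $N$ independent copies of $y_L$, and let $x'=x$. Let $a_{j(\theta)}$ be the list point nearest to $\theta$. Set $r(\theta)=\theta-a_{j(\theta)}$ if this vector has norm at most $\rho$, and set $r(\theta)=0$ otherwise. The second case has probability at most $\alpha/2$ and causes error at most $2$.

**Part 3.** Let $m=\lceil4/\alpha^2\rceil$, and let $S\in\mathbb R^{m\times p}$ be a CountSketch matrix [8]. Its columns are independent, uniformly random signed coordinate vectors. Expanding the square gives
$$\mathbb E(\langle Sx,Sy\rangle-\langle x,y\rangle)^2\le2\|x\|^2\|y\|^2/m.$$
In particular, $\Pr[\|Sy\|>2\|y\|]\le2/(9m)$.

Let the list be an $\alpha$-net of the $k$-sparse vectors of norm at most $2$ in $\mathbb R^m$, together with $0$. It needs at most $1+(5m/\alpha)^k$ points. Set $x'=Sx$ if $\|Sx\|\le2$, and $x'=0$ otherwise.

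Write $\theta=\theta'+\theta''$, where $\theta'$ keeps the $k$ largest coordinates in absolute value. Then $S\theta'$ is $k$-sparse. If $\|S\theta'\|\le2$ and $\|S\theta''\|\le2\sigma_k(\mathcal C)$, let $a_{j(\theta)}$ be nearest to $S\theta'$ and put $r(\theta)=S\theta-a_{j(\theta)}$. Otherwise let both be $0$. The expected error is at most $\sqrt{2/m}+2/(3m)\le\alpha$. ∎

### C.3 Proof of Theorem 4

As in [10], we hide a pair of distributions behind a secret vector. Here the two distributions differ only at high frequencies, as in continuous learning with errors [6].

Let the cube have center $o$ and orthonormal axes $e_0,\dots,e_k$, where $k=d-1$. Identify $\mathbb R^k$ with the span of $e_1,\dots,e_k$. Put $A=\{\pm1\}^k$, $\eta=\lambda/(4\sqrt k)$ and $\psi(s)=J(s)\sin5s$. The Fourier transform of $\psi$ vanishes on $(-1,1)$, and $J\pm\psi$ are probability densities.

To sample from $\mathcal P_a^b$, independently draw a standard Gaussian $g\in\mathbb R^k$ and a number $s$ with density $J+b\psi$. Set
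$$y=\langle g,a\rangle+s,\qquad x=\frac12\Big(e_0+\frac g{4\sqrt k}\Big),\qquad z=\langle x,o\rangle+\frac{\eta y}2 .$$
If $\|g\|>4\sqrt k$, replace $(x,z)$ by $(0,0)$. By Markov's inequality, the record is kept with probability $q\ge15/16$. Finally, clip $z$ to $[-1,1]$. Since $|\langle x,\theta\rangle|\le1$, clipping changes the loss by an amount independent of $\theta$. We may therefore ignore it when computing excess risks.

**Condition 1.** Write $\theta=o+\lambda a+\eta te_0+v$ with $v\perp e_0$. On a kept record,
$$\langle x,\theta\rangle-z=\frac\eta2(t-s)+\frac{\langle g,v\rangle}{8\sqrt k}.$$
By the symmetry of $g$, the risk is at least $\frac{q\eta}2F_b(t)$, where $F_b(t)=\mathbb E|t-s|$. Equality holds when $v=0$.

Fourier inversion, with a damping factor $e^{-\delta s}$ and $\delta\downarrow0$, gives
$$\int_0^\infty\psi=\frac1{2\pi}\int_{-4}^4\hat J(\xi)\,\frac5{25-\xi^2}\,d\xi\ge\frac{J(0)}5>0.09 .$$
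Also $J+\psi\le3/\pi<1$. Hence $F_+'(t)\le-0.18+2t$ for $t\ge0$. It follows that $F_+(0.09)\le F_+(0)-0.0081$, and by convexity $F_+(t)\ge F_+(0)$ for $t\le0$.

We have $F_-(t)=F_+(-t)$, and the points with $v=0$ and $t=\pm0.09$ lie in the cube. So the excess risk is at least $c\eta$ whenever $bt\le0$. Condition 1 of Lemma 2 holds with $\Delta=c\eta$.

**Condition 2.** The record is a function of $(g,y)$ that does not depend on $a$ or $b$. It is enough to treat functions $\phi(g,y)$ bounded by $1$. Put $\psi_a(g,y)=\psi(y-\langle g,a\rangle)$. Take inner products with respect to the Gaussian measure in $g$ and Lebesgue measure in $y$. Then $\mathcal P_a^+\phi-\mathcal P_a^-\phi=2\langle\phi,\psi_a\rangle$.

If $a$ and $a'$ differ in $l$ places, Plancherel's theorem gives
$$0\le\langle\psi_a,\psi_{a'}\rangle=\frac1{2\pi}\int|\hat\psi(\xi)|^2e^{-2l\xi^2}d\xi\le e^{-2l}\int\psi^2\le\frac{e^{-2l}}2 .$$
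Summing a row shows that the Gram matrix has operator norm at most $\frac12(1+e^{-2})^k$.

Split $\phi$ at $|y|=Y:=e^{k/4}$. The part with $|y|\le Y$ has squared norm at most $2Y$. By $|\psi|\le J$ and Chebyshev's inequality, the other part contributes at most $(k+1)/Y^2$ to each $|\langle\phi,\psi_a\rangle|$. Therefore
$$\frac1{|A|}\sum_a(\mathcal P_a^+\phi-\mathcal P_a^-\phi)^2\le8Y\Big(\frac{1+e^{-2}}2\Big)^k+\frac{8(k+1)^2}{Y^4}\le Ce^{-k/4},$$
since $(1+e^{-2})/2<e^{-1/2}$. Lemma 2 completes the proof. ∎

### C.4 Proofs of Theorems 5 and 6 and Corollary 2

In each upper bound we run Algorithm 1 with $\alpha/6$ in place of $\alpha$. This changes only the constants.

**Theorem 5.** If $w^2\alpha\le1$, use part 2 of Lemma 5 with $\rho=(w^2\alpha)^{1/3}$. Then $w^2/\rho^2=\rho/\alpha=\Gamma$. Otherwise use part 1. Powers of $1/\alpha$ are absorbed in $e^{C\Gamma}$ because $\Gamma\ge\alpha^{-2/3}$. A player needs only the two vectors $a_j+\tau g$ and $u$, and we have $N\le n$. This gives the stated costs.

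For the lower bound, let $\mathcal C$ be a centered cube of dimension $d=\lfloor c_1\Gamma\rfloor$ with $\lambda=C_1\alpha\sqrt d$. Choose $C_1$ so that the error in Theorem 4 exceeds $\alpha$. The cube has radius $C_1\alpha d$ and width at most $C_1\alpha d^{3/2}$. For small enough $c_1$, these are at most $1$ and $w$, respectively. ∎

**Theorem 6.** The upper bound is Theorem 3 with part 3 of Lemma 5 and $k=k_\alpha$.

For the lower bound, put $\sigma=(k_\alpha-1)\alpha$, and let $2\le d<k_\alpha$. Some $\theta\in\mathcal C$ has norm greater than $\sigma$ after its $d$ largest coordinates are removed. We claim that $\theta$ has $d$ disjoint blocks of coordinates, each of squared norm at least $\sigma^2/(2d)$.

If the $d$th largest squared coordinate is at least $\sigma^2/(2d)$, use single coordinates. Otherwise, group the remaining coordinates greedily into blocks with squared norm in $[\sigma^2/(2d),\sigma^2/d)$. Their total exceeds $\sigma^2$, so this produces at least $d$ blocks.

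An unconditional convex set is closed under multiplying coordinates by numbers in $[-1,1]$. So $\mathcal C$ contains a $d$-dimensional cube with $\lambda=\sigma/\sqrt{2d}$. Theorem 4 gives error at least $c\sigma/d$ when $n\epsilon^2\le ce^{d/4}$. This exceeds $\alpha$ for $d=\lfloor c_1k_\alpha\rfloor$ with $c_1$ small enough. ∎

**Corollary 2.** Both sets have $\sigma_k\le k^{-1/2}$ and $\mathcal G_{\mathcal C}\le\sqrt{2\ln(2p)}$, which gives the upper bound. For $2d\le p$, both contain a $d$-dimensional cube with $\lambda=1/(\sqrt2\,d)$. Its center is the uniform distribution on the first $2d$ coordinates, and its axes are $(e_{2i-1}-e_{2i})/\sqrt2$. Apply Theorem 4 with $d=\lfloor c\alpha^{-2/3}\rfloor$. ∎

## D Details in Section 6

**Proof of Lemma 6.** Fix $\theta$, and let $Z_i=e_{I_i}-\theta$. These vectors are independent, have mean zero, and satisfy $\|Z_i\|_1\le2$. The point $\theta+\sum_it_iZ_i$ lies in the simplex whenever $t_i\ge0$ and $\sum_it_i\le1$. Smoothness gives $|D^mf[v_1,\dots,v_m]|\le\prod_i\|v_i\|_1$ for $1\le m\le2h$.

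Put $F(l)=\mathbb Ef(\theta+\frac1k\sum_{i\le l}Z_i)$, so that $F(0)=f(\theta)$ and $F(k)=B_kf(\theta)$. Let $\nabla$ denote the forward difference in $l$. Apply Taylor's formula to second order once for each difference. The linear terms have mean zero, so for $1\le j\le h$ and $j+l\le k$,
$$\nabla^jF(l)=k^{-2j}\int_{[0,1]^j}\prod_{i\le j}(1-s_i)\ \mathbb E\,D^{2j}f\Big(\theta+\frac1k\sum_{i\le j}s_iZ_i+\frac1k\sum_{i=j+1}^{j+l}Z_i\Big)[Z_1,Z_1,\dots,Z_j,Z_j]\,ds.\tag{8}$$
In particular, $|\nabla^hF(l)|\le2^hk^{-2h}$. Newton's formula states that
$$F(k)=\sum_{j<h}\binom kj\nabla^jF(0)+\sum_{l=0}^{k-h}\binom{k-1-l}{h-1}\nabla^hF(l).$$
The coefficients in the last sum add up to $\binom kh$, so that sum is $O_h(k^{-h})$.

For $1\le j<h$, equation (8) gives $\nabla^jF(0)=k^{-2j}\chi_j(1/k)$. Here $\chi_j$ does not depend on $k$, and its derivatives up to order $2h-2j$ are bounded by $C_h$ on $[0,1/h]$. Moreover, $\binom kjk^{-2j}$ is a polynomial in $1/k$ that is divisible by $k^{-j}$. Expanding $\chi_j$ at $0$ with remainder $O_h(k^{-(h-j)})$, we obtain
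$$B_kf(\theta)=f(\theta)+\sum_{l=1}^{h-1}\gamma_l(\theta)k^{-l}+O_h(k^{-h}),$$
where the $\gamma_l$ do not depend on $k$. The weights $\beta_j$ cancel the middle sum. ∎

**Proof of Theorem 7.** *Upper bound.* Take $k=\lceil C_h\alpha^{-1/h}\rceil$, so that the error in Lemma 6 is at most $\alpha/4$. By linearity, the same bound holds for $L_{\mathcal P}$. The operators $B_k,\dots,B_{hk}$ use at most $hp^{hk}$ points.

Estimate $L_{\mathcal P}$ at each of these points with $C_hk\ln p/(\epsilon\alpha)^2$ players, using Lemma 1. As in Appendix B.2, the largest error has expectation at most $\alpha/(4\sum_j|\beta_j|)$. Substitute the estimates into $\sum_j\beta_jB_{jk}$ and output a minimizer. Each $B_{jk}$ is an averaging operator, so the expected uniform error is at most $\alpha/2$. The expected excess risk is then at most $\alpha$, with $p^{O_h(k)}/\epsilon^2$ players.

*Lower bound.* Let $k\le\sqrt p/8$, let $A$ be the set from the Fact in Appendix B.3, and put $r=1/(2\sqrt k)$. For $a\in A$, let $v_a$ be the unit vector from $a$ towards another point of $A$, and let $m_a=a+rv_a/4$. Fix a smooth function $\chi$ that equals $1$ on $[0,1/4]$ and $0$ on $[1,\infty)$. Define
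$$\varphi_a(\theta)=\chi\big(\|\theta-a\|^2/r^2\big)\,\langle v_a,\theta-a\rangle/r .$$
These functions are nonzero on disjoint balls. For $m\le2h$, their $m$th derivatives have operator norm at most $C_hr^{-m}$, in every dimension.

Use the lookup family with the losses
$$\ell(\theta,\nu)=\tfrac12+c_1r^{2h-2}\Big(\|\theta\|^2+c_2r^2\sum_a\nu_a\varphi_a(\theta)\Big),\qquad \ell(\theta,a)=\tfrac12-2c_1r^{2h-2}\langle m_a,\theta\rangle .$$
Choose $c_2\le1/4$ so that the Hessian of the expression in parentheses is at least $I$. Then choose $c_1$ so that both losses are $(2h,1)$-smooth with values in $[0,1]$ on $\mathcal C$. Both constants depend only on $h$, and both losses are convex.

Up to an additive constant, the risk under $\mathcal P_a^b$ is
$$\tfrac12c_1r^{2h-2}\big(\|\theta-m_a\|^2+c_2r^2b\,\varphi_a(\theta)\big).$$
It is $\frac12c_1r^{2h-2}$-strongly convex. Its gradient vanishes at $m_a-\frac12c_2rb\,v_a$, which lies in the simplex. The minimizers for $b=\pm1$ are $c_2r$ apart, so condition 1 of Lemma 2 holds with $\Delta=c_1c_2^2r^{2h}/16=\Omega_h(k^{-h})$.

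Take $k=\lfloor c_h\alpha^{-1/h}\rfloor$, with $c_h\le1/8$ small enough that $\Delta/4>\alpha$. Lemmas 2 and 3 give $\epsilon^2n_h(\alpha)\ge p^{k/4}/22$. ∎
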